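# A short proof of the policy-cache bound in variable-reward reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Variable-Reward Reinforcement Learning (VRRL) reuses policies across tasks that differ only in the weights of $n$ reward features. It caches a new policy only when that policy beats the cache by more than $\gamma$. The main theorem of Mehta, Natarajan, Tadepalli and Fern bounds the size of the cache by $O((Wn/\gamma)^n)$, where $W$ is the range of the weights, and is proved by sphere packing. We prove it in one paragraph from the pigeonhole principle and the inequality $ab\le((a+b)/2)^2$. The proof gives the stronger bound $\lceil\sqrt{Wn/\gamma}\,\rceil^n$, roughly the square root of the original, and the sample complexity improves accordingly. A small variation, together with a matching example, determines the worst-case cache size up to a constant factor per dimension.

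**Keywords** Transfer learning · Average-reward learning · Policy caches · Sample complexity

## 1 Introduction

An agent that faces many tasks in one environment can save work by remembering its earlier solutions. This is practical only if it does not have to remember too many. Mehta et al. (2008) study the question for Semi-Markov Decision Processes (SMDPs) with common dynamics and linearly weighted rewards. Their Theorem 2 says that the VRRL algorithm, given an exact solver, stores $O((Wn/\gamma)^n)$ policies however many tasks it sees. Their general sample complexity guarantee is a corollary of this theorem.

The original proof uses the Cauchy–Schwarz inequality and a diameter bound to show that the weights of the stored policies are far apart. It then places disjoint balls around these weights, invokes the volume of an $n$-dimensional ball, and estimates the resulting factorial.

In this paper, we replace those steps by a single chain of inequalities. We tag each stored policy with the average of its weight vector and its rescaled gain vector, and observe that no two tags share a cell of a coarse grid. The tag is borrowed from convex geometry, where adding a point to its normal is a classical device (Bronshtein and Ivanov 1975). No result from that field, and no lemma of Mehta et al., is needed.

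Section 2 describes the setting and gives the complete proof. Section 3 is a supplement on how large the cache can really be. We compare with earlier work in Sect. 4 and conclude in Sect. 5.

## 2 Policy caching under variable rewards

We first fix the model, which is that of Mehta et al. (2008). We then recall their algorithm and analyze it.

### 2.1 Gain vectors

A variable-reward family consists of SMDPs with the same states, actions, transition probabilities and durations, and the same feature map $\mathbf f(s,a)\in\mathbb R^n$. A weight vector $\mathbf w$ selects the member with reward $\mathbf w\cdot\mathbf f(s,a)$.

The *gain* of a policy is its long-run expected reward per unit of expected time, from a fixed start state. Its *gain vector* $\boldsymbol\rho$ is defined in the same way with $\mathbf f$ in place of the reward. Expectations and limits are linear, so the gain under $\mathbf w$ is $\mathbf w\cdot\boldsymbol\rho$.

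We keep the two normalizations of the original analysis.

- Each weight component ranges over an interval of length at most $W>0$. Thus the weights lie in a closed cube $Q$ of side $W$, which need not contain the origin.
- Gain vectors lie in $[0,1]^n$ (Mehta et al. 2008, footnote 3). This holds, for example, if the features lie in $[0,1]$ and every action has expected duration at least 1.

### 2.2 The transfer problem

Tasks are drawn independently from an unknown distribution $D$ on $Q$. Fix $\gamma>0$ and $\epsilon,\delta\in(0,1)$.

**Definition 1** A policy is *$\gamma$-optimal* for $\mathbf w$ if no policy exceeds its gain under $\mathbf w$ by more than $\gamma$.

**Definition 2** A set of policies is an *$\epsilon,\gamma$-cover* if, with probability at least $1-\epsilon$ over $\mathbf w\sim D$, one of its members is $\gamma$-optimal for $\mathbf w$.

The learner must return an $\epsilon,\gamma$-cover with probability at least $1-\delta$. Its sample complexity is the number of tasks it draws.

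### 2.3 The VRRL learner

#### 2.3.1 Algorithm description

VRRL starts with an empty cache and repeats the following steps.

1. Receive a weight vector $\mathbf w$.
2. Solve the corresponding SMDP, starting from the cached policy with the highest gain under $\mathbf w$, if there is one.
3. Store the solution if the cache is empty, or if its gain under $\mathbf w$ exceeds that of every cached policy by more than $\gamma$.

With $j$ policies in the cache, it halts once
$$m_j=\left\lceil\frac1\epsilon\ln\frac{(j+2)^2}{\delta}\right\rceil$$
consecutive tasks have added nothing. As in the original theorem, we assume throughout that step 2 returns an optimal policy.

#### 2.3.2 Theoretical analysis

The following bound holds for every sequence of weights, random or not, and does not depend on the halting rule.

**Theorem 1** *The number $N$ of policies stored by VRRL satisfies*
$$N\le\left\lceil\sqrt{Wn/\gamma}\,\right\rceil^{n}.$$
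*In particular, $N=O((Wn/\gamma)^n)$.*

*Proof* If a policy with gain vector $\boldsymbol\rho$ was stored for the weight $\mathbf w$, give it the tag $\mathbf z=(\mathbf w+W\boldsymbol\rho)/2$. All tags lie in one cube of side $W$. Cut this cube into $k^n$ cells of side $W/k$, where $k=\lceil\sqrt{Wn/\gamma}\,\rceil$. If $N>k^n$, two stored policies have tags in the same cell. Mark the later one with primes. The earlier one is optimal for $\mathbf w$, and the later one passed the test in step 3, so
$$\mathbf w\cdot(\boldsymbol\rho'-\boldsymbol\rho)\le0,\qquad \mathbf w'\cdot(\boldsymbol\rho'-\boldsymbol\rho)>\gamma. \tag{1}$$
Subtracting, multiplying by $W$, and applying $ab\le((a+b)/2)^2$ to each term gives
$$W\gamma<\sum_{i=1}^n(w_i'-w_i)(W\rho_i'-W\rho_i)\le\sum_{i=1}^n(z_i'-z_i)^2\le\frac{nW^2}{k^2}\le W\gamma, \tag{2}$$
a contradiction. □

No dependence on $n$ is hidden in the $O(\cdot)$. Put $x=Wn/\gamma$. For $x\ge2$ we have $\lceil\sqrt x\,\rceil\le x$, so the original bound holds with constant 1.[^1]

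[^1]: Very large thresholds cause no exception. If $x\le1$, Theorem 1 gives $N\le1$. If $1<x<2$, form the cells by halving only $m=\lceil\frac{4n}{3}(1-\frac1x)\rceil\le n$ of the coordinates. The sum of squares in (2) is then at most $W^2(n-\frac{3m}{4})\le W\gamma$. Hence $N\le2^m\le2e^{n(1-1/x)}\le2x^n$, using $2^{4/3}<e$ and $1-1/x\le\ln x$. So $N\le2\max(1,x)^n$ for all values of the parameters.

The sample complexity follows by the standard testing argument (Angluin 1988), which Mehta et al. also use. We include it for completeness.

**Corollary 1** *Let $B\ge2$ be any integer at least as large as the bound of Theorem 1. VRRL halts after at most $1+Bm_B=O(\frac B\epsilon\ln\frac B\delta)$ tasks. With probability at least $1-\delta$, it returns an $\epsilon,\gamma$-cover.*

*Proof* The first task adds a policy. Once the cache has size $j\le B$, it grows or the algorithm halts within $m_j\le m_B$ further tasks. This gives the count.

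A task adds nothing exactly when the cache already holds a $\gamma$-optimal policy for it. Condition on the history up to the moment when the cache reaches size $j$. If this cache is not a cover, it is returned with probability at most $(1-\epsilon)^{m_j}\le\delta/(j+2)^2$. The sum of these bounds over $j\ge1$ is less than $\delta$. □

## 3 Worst-case size of the cache

The proof of the main theorem is now complete. In this section we show that the same argument leads to the best possible exponent. Let $n\ge2$ and $d=n-1$.

### 3.1 Removing one dimension

Multiplying a weight vector by a positive number does not change its optimal policies. This saves one coordinate.

**Theorem 2** *VRRL stores at most $1+2n\lceil\sqrt{Wd/\gamma}\,\rceil^{d}$ policies.*

*Proof* Set aside the first stored policy. By (1), every other one has a nonzero weight $\mathbf w$. Replace $\mathbf w$ by $t\mathbf w$, where $t\ge1$ is the largest number with $t\mathbf w\in Q$. Both inequalities in (1) survive these replacements, and each weight now lies on one of the $2n$ facets of $Q$.

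On a given facet, one coordinate of the weights is constant, so its term in the first sum of (2) vanishes. Form the tags from the other $d$ coordinates. The proof of Theorem 1, with $d$ in place of $n$, shows that the facet accounts for at most $\lceil\sqrt{Wd/\gamma}\,\rceil^d$ policies. □

### 3.2 A matching example

The example places the gain vectors on a paraboloid. It uses real-valued features, which the model permits (Mehta et al. 2008, footnote 1).

**Theorem 3** *For all $W,\gamma>0$, there are a one-state family and a list of*
$$K\ge\left(\frac{Wd}{35\gamma}\right)^{d/2}$$
*weights in a cube of side $W$ on which VRRL stores $K$ policies. If $D$ is uniform on these weights, every $\epsilon,\gamma$-cover has at least $(1-\epsilon)K$ policies.*

*Proof* Let $r=\sqrt{2\gamma/W}$. Choose a maximal set $U\subset[0,1]^d$ whose points are more than $r$ apart in Euclidean distance, and let $K=|U|$. By maximality, the closed balls of radius $r$ around these points cover $[0,1]^d$. The integrand below is at least 1 when $|\mathbf y|\le r$, so each ball has volume at most
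$$\int_{\mathbb R^d}e^{\frac d2(1-|\mathbf y|^2/r^2)}\,\mathrm d\mathbf y=\left(\frac{2\pi e r^2}{d}\right)^{d/2}\le\left(\frac{35\gamma}{Wd}\right)^{d/2}.$$
This proves the bound on $K$.

For each $\mathbf u\in U$, create an action of duration 1 with feature vector $\boldsymbol\rho_{\mathbf u}$, and a weight $\mathbf w_{\mathbf u}$, where
$$\boldsymbol\rho_{\mathbf u}=\left(\mathbf u,\;1-|\mathbf u|^2/d\right)\in[0,1]^n,\qquad \mathbf w_{\mathbf u}=\left(W\mathbf u,\;Wd/2\right).$$
Each weight component has range at most $W$. A policy maps the single state to an action, and its gain vector is that action's feature vector. For distinct $\mathbf u,\mathbf v\in U$,
$$\mathbf w_{\mathbf u}\cdot(\boldsymbol\rho_{\mathbf u}-\boldsymbol\rho_{\mathbf v})=\frac W2|\mathbf u-\mathbf v|^2>\gamma.$$
Thus action $\mathbf u$ is the only $\gamma$-optimal policy for $\mathbf w_{\mathbf u}$. Presenting each weight once forces $K$ policies into the cache, and each policy covers probability exactly $1/K$ under $D$. □

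Write $y=Wd/\gamma$ and suppose that $y\ge1$. Then $\lceil\sqrt y\,\rceil\le2\sqrt y$, and $2n+1\le5^d$. By Theorems 2 and 3, the largest possible cache size $N^*$ satisfies
$$(y/35)^{(n-1)/2}\le N^*\le(100\,y)^{(n-1)/2}.$$

### 3.3 Problems with a small cover

Mehta et al. also state a separate result for favorable distributions, their Theorem 3. It assumes an $\epsilon,\gamma/2$-cover of $M$ policies, each of which is $\gamma/2$-optimal with probability at least $p$. It concludes that, with probability at least $1-\delta$, VRRL holds an $\epsilon,\gamma$-cover after $\frac1p\ln\frac M\delta$ tasks. We do not reprove this statement, because it fails as written.

Take $\gamma=1/2$ and one state. Let the actions have unit duration, and let their feature vectors be the standard basis vectors $\mathbf e_1,\dots,\mathbf e_n$ and $(3/4,\dots,3/4)$. Let $D$ be uniform on $\mathbf e_1,\dots,\mathbf e_n$. The last action is always $\gamma/2$-optimal, so the hypothesis holds with $M=1$ and any fixed $p\in(0,1]$. However, that action is never optimal and hence is never stored. Each other action is $\gamma$-optimal for just one weight. VRRL therefore needs at least $(1-\epsilon)n$ tasks, which exceeds $\frac1p\ln\frac1\delta$ for large $n$. Their main theorem and its corollary do not depend on this statement.

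## 4 Related work

The model, the algorithm and the bound $O((Wn/\gamma)^n)$ are due to Mehta et al. (2008), who build on Natarajan and Tadepalli (2005). Subtracting the inequalities in (1) is also the first step of their proof. They then replace the distance between gain vectors by its maximum $\sqrt n$, which is where the square root is lost. Their volume comparison also needs a correction, harmless for fixed $n$, for balls that protrude from the cube. Counting cells avoids that issue.

Grids of parameters have long been used to construct policy caches. Parr (1998, Sect. 4.1) describes the approach of Hauskrecht et al. (1998), which solves one problem per grid point. Barreto et al. (2017) bound the loss from reusing policies by a multiple of the distance between weights, and suggest covering the weight space by balls. Kim et al. (2026) build policy portfolios from grids on the facets of a cube, a normalization similar to that in Theorem 2. These arguments rest on closeness of the parameters alone. Applied to (1), a grid of weights with spacing $\gamma/n$ gives $N\le\lceil Wn/\gamma\rceil^n$. This recovers the original order for fixed $n$, but the rounding can cost a factor exponential in $n$. Putting the grid on the tags removes that loss and halves the exponent.

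The idea behind the tags comes from convex analysis. Minty (1962) parametrized a monotone relation by the sum of its two arguments. Dudley (1974) and Bronshtein and Ivanov (1975) obtained the exponent $(n-1)/2$ for approximating convex bodies by polytopes, by controlling boundary points and their normals together. Har-Peled and Jones (2019) and Naszódi et al. (2017, Sect. 6) give short accounts. Kamenev (1999) studied adaptive approximation of nonsmooth bodies, and Ararat et al. (2023) use packing arguments from that line of work to obtain the corresponding rate in vector optimization. These adaptive analyses are the closest precedents for Theorems 1 and 2, and Theorem 3 is the usual curved-surface example written as an SMDP.

We therefore claim neither the tag nor the exponent as a new geometric idea. Our contribution is to show that, for the VRRL cache, the whole argument reduces to (2), with no unit normals, projections or volumes. We are not aware of an earlier square-root bound for this algorithm.

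## 5 Conclusions and future work

The cache bound for VRRL follows from the pigeonhole principle and one scalar inequality. The same proof reduces the exponent from $n$ to $n/2$, and rescaling the weights reduces it to the optimal value $(n-1)/2$.

Like the original theorem, our analysis assumes an exact solver and counts complete policies. It would be useful to have equally sharp bounds for approximate solvers. Another open direction is the hierarchical learner of Mehta et al., whose cached policies share subtasks. There, each subtask may depend on only a few reward features, and the memory required could be much smaller than the number of complete policies suggests.
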